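\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,xspace}
\newcommand{\I}{\emph{I}\xspace}
\newcommand{\Me}{\emph{Me}\xspace}
\newcommand{\You}{\emph{You}\xspace}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathrel{\mathsf{R}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\OO}{\mathbf{O}}
\newcommand{\DG}{\mathbf{DG}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\up}[1]{\lceil #1\rceil}
\newcommand{\All}{\mathsf{All}\,}
\allowdisplaybreaks

\begin{document}
\title{Winning under Every Regulation\\ {\large From Disjunctive Games to Ackermannian Complexity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Winning under Every Regulation}
\institute{}
\maketitle

\begin{abstract}
A hybrid formula is valid iff Freiman's disjunctive game can be won under some regulation, that is, some way of scheduling its subgames. We ask which formulas can be won under every regulation, and characterize them by models whose worlds appear over time. The property is coNP-complete for modal logic and PSPACE-complete for basic hybrid logic. With the binder $\dn$, and for first-order logic without function symbols, it is decidable and Ackermann-complete. The lower bounds need only one state variable and two first-order variables, respectively.

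\keywords{Hybrid logic \and games \and fast-growing complexity.}
\end{abstract}

\section{Introduction}
The disjunctive game turns a semantic game for truth into a game for validity. Two players, \I and \You, play several semantic games side by side without seeing the model, and \I may duplicate a game before moving in it. The technique goes back to Ferm\"uller and Metcalfe~\cite{FM} and was brought to hybrid logic by Freiman~\cite{F,Fthesis}. In his game a \emph{regulation} decides which component is played next. A formula is valid iff \I can win under \emph{some} regulation.

A remark in~\cite{F} points out that the regulation matters once there are infinitely many possible moves. Suppose that \I attack $\Box p$ in one component and defend it in another. If the regulation insists on the first component, \I must commit to finitely many worlds, and \You then pick a different world in the second.\footnote{The remark in~\cite{F} names its two components in the opposite order. The derivation preceding it, read from the root, expands the defended box first.} Later work avoids the problem by letting \Me do the scheduling~\cite{FOPF}.

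In this paper we ask what \I can win under \emph{every} regulation. We call such formulas \emph{robust}. They are the formulas whose proof search can be completed whichever formula one is told to work on next. Besides the language of~\cite{F}, we treat its extension by the binder $\dn$ and first-order logic. Our results form the last column of the following table. For the middle column see~\cite{Ladner,ABM,GKV,BGG}.

\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
Language & Validity & Robustness\\ \hline
modal & PSPACE-complete & coNP-complete\\
basic hybrid & PSPACE-complete & PSPACE-complete\\
hybrid with $\dn$ & undecidable & Ackermann-complete\\
first-order, two variables & coNEXPTIME-complete & Ackermann-complete\\
first-order & undecidable & Ackermann-complete
\end{tabular}
\end{center}
Here first-order formulas may contain constants and equality, but no function symbols. Thus a hostile regulation makes first-order logic decidable, while it pushes the two-variable fragment beyond the primitive recursive.

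We know of no earlier study of robustness. Decidable parts of predicate logic have been obtained by forbidding contraction~\cite{KW}, whereas here the number of duplications is unlimited. Buss and Pudl\'ak~\cite{BP} show that the order of play in Herbrand games may have to be arbitrarily complicated; in their games the prover chooses the order. Our main tool is a semantics over growing models, whose closest relative seems to be Kripke's fulfilment~\cite{Quinsey}. There a universal quantifier may jump to any later stage, and an existential one must answer at the next. In our semantics only existential quantifiers can move to a later stage.

Section~\ref{prelim} recalls the game. Section~\ref{sem} gives the semantic characterization and proves decidability. Section~\ref{basic} deals with the binder-free languages, and Section~\ref{ack} contains the Ackermannian lower bounds.

\section{Preliminaries}\label{prelim}
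The formulas of $\mathcal H(@,\dn)$ are given by
\[\phi::=p\mid a\mid R(a,a')\mid\phi\wedge\phi\mid\phi\vee\phi\mid\phi\to\phi\mid\neg\phi\mid @_a\phi\mid\Box\phi\mid\Diamond\phi\mid\dn x.\phi,\]
where $a,a'$ are nominals or state variables, and there are infinitely many nominals. A \emph{sentence} has no free state variables. The basic language $\mathcal H(@)$ of~\cite{F} has no state variables, and \emph{modal} formulas have no nominals either. We treat $\top$ and $\bot$ as abbreviations.

A model $\M$ is a Kripke model with accessibility relation $\R$ in which each nominal $i$ denotes a world $i^\M$. A nominal or variable is true exactly at its denotation, $R(a,a')$ says that the denotations are related by $\R$, $@_a$ moves to the denotation of $a$, and $\dn x$ binds $x$ to the current world. We write $\phi^+$ and $\phi^-$ for the negation normal forms of $\phi$ and $\neg\phi$.

A \emph{game state} is $\PP,i:\phi$ or $\OO,i:\phi$, with $\phi$ a sentence. It is \emph{elementary} if $\phi$ is atomic. In that case \I win $\PP,i:\phi$ in $\M$ iff $\phi$ is true at $i^\M$, and $\OO,i:\phi$ iff it is false there. The other states have a label, naming the player to move, and children:
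\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}l}
State & Label & Children\\ \hline
$\PP,i:\phi\vee\psi$ & I & $\PP,i:\phi$ and $\PP,i:\psi$\\
$\PP,i:\phi\wedge\psi$ & Y & $\PP,i:\phi$ and $\PP,i:\psi$\\
$\PP,i:\phi\to\psi$ & I & $\OO,i:\phi$ and $\PP,i:\psi$\\
$\PP,i:\neg\phi$ & I & $\OO,i:\phi$\\
$\PP,i:@_j\phi$ & I & $\PP,j:\phi$\\
$\PP,i:\dn x.\phi$ & I & $\PP,i:\phi[i/x]$\\
$\PP,i:\Diamond\phi$ & I & $\PP,j:R(i,j)\wedge\phi$ for all nominals $j$\\
$\PP,i:\Box\phi$ & Y & $\PP,j:\neg R(i,j)\vee\phi$ for all nominals $j$
\end{tabular}
\end{center}
The rules for $\OO$ arise by exchanging $\PP$ with $\OO$ and I with Y. Only the rule for $\dn$ has been added to those of~\cite{F}. A state $g$ whose formula begins with $\Box$ or $\Diamond$ is \emph{modal}, and $g[j]$ is its child for $j$. The \emph{height} of a state is the height of its tree of descendants. It is at most three times the length of the formula.

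A \emph{disjunctive state} $D$ is a finite non-empty multiset of game states. A \emph{regulation} $\rho$ selects a non-elementary member of each $D$ that has one. In a round of $\DG(D,\rho)$, the player named by the label of the selected state \emph{moves}, replacing it by a child. If the label is I, then \I may instead \emph{duplicate} the state. A run ends when all members are elementary, and \I win it iff in every model \I win some member.\footnote{It does not matter whether all worlds are required to have names, since deleting the other worlds does not affect elementary states.} As in the proofs of~\cite{F}, \I do not win infinite runs.

\begin{definition}
$D$ is \emph{robust} if \I have a winning strategy for $\DG(D,\rho)$ for every regulation $\rho$. A sentence $\phi$ is \emph{robust} if $\PP,i:\phi$ is robust for every nominal $i$.
\end{definition}
The quantification over $i$ corresponds to the opening move at the state $\PP:\phi$ of~\cite{F}.

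Finally, let $F_0(x)=x+1$, $F_{j+1}(x)=F_j^{x+1}(x)$ and $F_\omega(x)=F_{x+1}(x)$, where exponents denote iteration. The class Ackermann consists of the problems decidable in time $F_\omega(p(n))$ for some primitive recursive $p$. Completeness for it refers to primitive recursive many-one reductions. The class is unchanged by elementary overheads in the running time~\cite[Sections 2 and 4]{Schmitz}.

\section{A Semantics for Robustness}\label{sem}
Under a hostile regulation, \I can only make use of the worlds that have been mentioned so far. We build this restriction into the models.

\begin{definition}
A \emph{timed model} is a model together with a linear order $T$ and a map $b$ from worlds to $T$. The world $v$ is \emph{born} at $b(v)$ and \emph{present} at all $t\ge b(v)$. For formulas in negation normal form, $w,t\Vdash\psi$ is defined by
\begin{align*}
w,t\Vdash\Box\psi&\quad\text{iff}\quad v,t\Vdash\psi\text{ for all $v$ present at $t$ with }w\R v,\\
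w,t\Vdash\Diamond\psi&\quad\text{iff}\quad v,\max(t,b(v))\Vdash\psi\text{ for some $v$ with }w\R v,
\end{align*}
and by the usual clauses, with $t$ unchanged, for literals, $\wedge$, $\vee$, $@$ and $\dn$. A sentence $\psi$ is \emph{timed satisfiable} if $w,t\Vdash\psi$ in some timed model in which $w$ and the denotations of the nominals of $\psi$ are present at $t$.
\end{definition}

We say that \You \emph{hold} $\OO,i:\phi$ at $t$ if $i^\M,t\Vdash\phi^+$, and that \You hold $\PP,i:\phi$ at $t$ if $i^\M,t\Vdash\phi^-$. A \emph{timed countermodel} of $D$ is a timed model with a time at which \You hold all members of $D$ and all nominals of $D$ denote present worlds.

\begin{theorem}\label{main}
There is a regulation $\rho^*$ such that the following are equivalent for every disjunctive state $D$:
\begin{enumerate}
\item $D$ is robust.
\item \I have a winning strategy for $\DG(D,\rho^*)$.
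\item $D$ has no timed countermodel.
\end{enumerate}
In particular, a sentence $\phi$ is robust iff $\phi^-$ is not timed satisfiable.
\end{theorem}

\begin{example}
If all worlds are born together, timed truth is ordinary truth. Hence robust sentences are valid. The formula $\Box p\to\Box p$ is not robust: $\Box p\wedge\Diamond\neg p$ holds at time $0$ at a world whose only successor falsifies $p$ and is born at time $1$. On the other hand, $@_s\Box(p\to @_s\Diamond p)$ is robust. In $@_s\Diamond(p\wedge @_s\Box\neg p)$, the witness of the diamond is present when the box is evaluated.
\end{example}

For a modal state $g$ and a world $v$, let $g[v]$ stand for $g[j]$, where $j$ is a fresh nominal reassigned to $v$. For any nominal $k$, holding $g[k]$ is the same as holding $g[k^\M]$. The proof of the theorem uses the following facts.

\begin{lemma}\label{local}
In every timed model:
\begin{enumerate}
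\item If $w,t\Vdash\psi$ and $t'\le t$, then $w,t'\Vdash\psi$.
\item \You hold an elementary state iff \I do not win it.
\item \You hold a non-elementary, non-modal state labelled I (Y) at $t$ iff \You hold all (some) of its children at $t$.
\item \You hold a modal state $g$ labelled I at $t$ iff \You hold $g[v]$ at $t$ for all $v$ present at $t$.
\item \You hold a modal state $g$ labelled Y at $t$ iff \You hold $g[v]$ at $\max(t,b(v))$ for some $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 follows by induction on $\psi$: no additional worlds are present at $t'$, and $\max(t',b(v))\le\max(t,b(v))$. The other items restate the clauses for $\Vdash$.\qed
\end{proof}

\subsection*{The worst way to regulate}
The implication from 1 to 2 is trivial. For the next one, the regulation makes \Me move as early as possible and lets \You introduce worlds in order of birth.

\begin{proof}[of Theorem~\ref{main}, 2 implies 3]
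Let $\mathcal X$ be the set of disjunctive states with a timed countermodel. Outside $\mathcal X$, let $\rho^*$ be arbitrary. For each $D\in\mathcal X$ with a non-elementary member, fix a countermodel with time $t$ and use the first case that applies.

(a) Some non-elementary $g\in D$ is labelled I. Let $\rho^*$ select it. A duplication, or a move in a non-modal state, preserves the countermodel. Suppose \I move to $g[j]$. If $j$ occurs in $D$, it denotes a world present at $t$. Otherwise we reassign it to such a world, which does not affect $D$. Either way \You hold $g[j]$ at $t$.

(b) Some non-elementary, non-modal $g\in D$ is labelled Y. Let $\rho^*$ select it. \You move to a child that \You hold at $t$.

(c) The non-elementary members $g_1,\dots,g_r$ are all modal and labelled Y. Choose $v_l$ such that \You hold $g_l[v_l]$ at $t_l=\max(t,b(v_l))$. Let $\rho^*$ select a $g_m$ with $t_m$ least. \You move to $g_m[j]$ for a fresh $j$, which we reassign to $v_m$. Since $\max(t_m,b(v_l))=t_l$, \You still hold every $g_l$ at $t_m$. So the new state has a countermodel with time $t_m$.

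Thus \You can keep every run that starts in $\mathcal X$ inside $\mathcal X$. Such a run is infinite or, by Lemma~\ref{local}(2), ends in a state that \I lose.\qed
\end{proof}

\subsection*{One way to play against all regulations}
A nominal is \emph{known} once it has occurred in the run. An occurrence of a game state \emph{enters} in round $t$ if it is produced by a move in that round. The initial members enter in round $0$. If the selected state occurs several times, we regard one of its occurrences as selected.

The \emph{exhaustive strategy} is as follows. When a non-elementary state $g$ labelled I enters, \I attach a list to it. If $g$ is not modal, the list contains all its children. If $g$ is modal, it contains the $g[j]$ for all $j$ known at that moment. When an occurrence with a one-entry list is selected, \I move to that entry. If its list is longer, \I duplicate it and divide the list into two non-empty parts, one for each copy.

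\begin{lemma}\label{exh}
Under any regulation, every run from $D$ in which \I play exhaustively is finite. If \I lose it, then $D$ has a timed countermodel with finite $T$, taken at the least time $0$. If $D$ is $\PP,i:\phi$ and $\phi$ has length $n$, this countermodel has at most $F_\omega(6n)$ worlds.
\end{lemma}
\begin{proof}
Call each list entry, and each non-elementary occurrence labelled Y, a \emph{token}. Its \emph{rank} is the height of the occurrence it belongs to. A move replaces one token by finitely many of lower rank. Since the multiset ordering on $\N$ is well-founded~\cite{DM}, there are finitely many moves. Duplications only split lists, so the run is finite.

Suppose \I lose. Take a model in which \I win no member of the last state, and restrict it to the denotations of the known nominals, reassigning the other nominals arbitrarily. Let $b(v)$ be the first round after which a name of $v$ is known. We show by induction on height that \You hold at $t$ every state $g$ that enters in round $t$.

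Elementary states remain until the end, so \You hold them. If $g$ is labelled I, every entry of its list enters later. By the induction hypothesis and Lemma~\ref{local}(1), \You hold all entries at $t$. For modal $g$ the entries cover all worlds present at $t$, so \You hold $g$ at $t$ in either case. If $g$ is labelled Y, some child enters in a round $t'>t$ and is held at all times up to $t'$. This suffices, because for a child $g[j]$ we have $\max(t,b(j^\M))\le t'$. Taking $t=0$ gives the countermodel.

For the bound, let the \emph{weight} be the number of known nominals plus the number of tokens. Duplications preserve it. Consider a move at weight $x$ with $u\ge1$ known nominals. It removes a token, adds at most one nominal, and adds at most $u+1\le x$ tokens. The new weight is therefore at most $F_1(x)=2x+1$.

We claim that a stretch of the run whose moves all have rank at most $r$ takes weight $x$ to at most $F_{2r+1}(x)$. For $r=0$ there are no moves. For $r>0$ no token of rank $r$ is created, so there are fewer than $x$ moves of rank $r$. They separate at most $x$ stretches of lower rank. The final weight is thus at most
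\[F_{2r-1}^{2x}(x)\le F_{2r}^2(x)\le F_{2r+1}(x).\]
From $\PP,i:\phi$, the initial weight is at most $2n+2$ and all ranks are at most $3n$. So at most $F_{6n+1}(2n+2)\le F_\omega(6n)$ nominals become known.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{main}, 3 implies 1]
By Lemma~\ref{exh}, the exhaustive strategy wins under every regulation. The last sentence of the theorem follows by naming the world of evaluation with a fresh nominal.\qed
\end{proof}

\begin{corollary}\label{upper}
Robustness for $\mathcal H(@,\dn)$ is in the class Ackermann.
\end{corollary}
\begin{proof}
If $\phi$ is not robust, the exhaustive strategy loses some run. Hence it suffices to evaluate $\phi^-$ in all timed models with at most $F_\omega(6n)$ worlds over the symbols of $\phi$. Only the order of the births matters, so the time needed is elementary in $F_\omega(6n)$.\qed
\end{proof}

\section{Robustness without the Binder}\label{basic}
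\begin{theorem}\label{pspace}
Robustness is coNP-complete for modal formulas and PSPACE-complete for $\mathcal H(@)$.
\end{theorem}

The upper bound for $\mathcal H(@)$ rests on the fact that polynomially many times suffice. We write $\mathrm{md}$ for the nesting depth of modal operators, counted through occurrences of $@$.

\begin{lemma}\label{few}
If $\phi\in\mathcal H(@)$ has length $n$ and is not robust, then some $\PP,i:\phi$ has a timed countermodel with $|T|=O(n^3)$, taken at the least time.
\end{lemma}
\begin{proof}
Take the countermodel of Lemma~\ref{exh}, and put $\psi=\phi^-$ and $m=\mathrm{md}(\psi)$. Call a world \emph{named} if it is denoted by $i$ or by a nominal of $\psi$. Let $\Theta\subseteq T$ consist of $0$, $\max T$ and, for each named $a$ and subformula $\chi$ of $\psi$, the last $t$ with $a,t\Vdash\chi$, if there is one. Then $|\Theta|=O(n^2)$. Let $\up t$ be the least element of $\Theta$ that is at least $t$. By Lemma~\ref{local}(1),
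\begin{equation}\label{round}
a,t\Vdash\chi\quad\text{implies}\quad a,\up t\Vdash\chi\qquad\text{for named }a.
\end{equation}

The new worlds are the paths $\sigma=av_1\dots v_d$ with $a$ named, all $v_l$ unnamed and \emph{depth} $d\le m$. Let $\bar\sigma$ be the last world of $\sigma$. The path $\sigma$ inherits the valuation of $\bar\sigma$. It sees its one-step extensions and the named $a$ with $\bar\sigma\R a$. The new times are $\Theta\times\{0,\dots,m\}$ in lexicographic order, and $\sigma$ is born at $(\up{b(\bar\sigma)},d)$.

Let $\sigma$ have depth $d\le m-\mathrm{md}(\chi)$. We show by induction on $\chi$:
\[\text{if }\bar\sigma,t\Vdash\chi\text{ and }(t\in\Theta\text{ or }e\le d),\text{ then }\sigma,(\up t,e)\Vdash\chi.\]
Literals and Boolean connectives are immediate. A step to a named world, by $@$, $\Box$ or $\Diamond$, changes the time in neither model. There we use~(\ref{round}) and apply the induction hypothesis with $\up t\in\Theta$. It remains to consider steps to unnamed worlds $v$.

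Let $\chi=\Box\chi'$ and let $\sigma v$ be present, so that $(\up{b(v)},d+1)\le(\up t,e)$. If $t\in\Theta$, then $b(v)\le t$. If $e\le d$, then $\up{b(v)}<\up t$, and again $b(v)\le t$. Hence $v,t\Vdash\chi'$, and the induction hypothesis applies.

Let $\chi=\Diamond\chi'$ with $v,t'\Vdash\chi'$ for $t'=\max(t,b(v))$. The step to $\sigma v$ leads to a time $(\up{t'},e')$ with $e'\in\{e,d+1\}$. If $e'\le d+1$, the induction hypothesis applies. Otherwise $e'=e>d$ and $\up{b(v)}\le\up t$. Then $t'=t\in\Theta$, and it applies as well.

The case $\sigma=i^\M$, $\chi=\psi$, $t=e=0$ proves the lemma.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{pspace}]
By Theorem~\ref{main} we may consider the complementary problem, timed satisfiability of $\psi=\phi^-$.

Let $\psi$ be modal, and obtain $\psi^\circ$ by replacing each outermost subformula $\Box\chi$ by $\top$. Timed truth of $\psi$ implies ordinary truth of $\psi^\circ$. Conversely, a satisfiable $\psi^\circ$ is true at the root of a tree with at most one further node for each diamond. Let each node be born at its depth. At that time none of its successors is present, so all boxes are true there, and $\psi$ holds at the root at time $0$. Timed satisfiability is therefore in NP. It is NP-hard already for propositional formulas.

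For $\mathcal H(@)$ we reduce to ordinary satisfiability, which is in PSPACE~\cite{ABM}. By Lemma~\ref{few} we may take $T=\{0,\dots,h\}$ with $h$ polynomial. Take fresh variables $r_t$ and $q_{\chi,t}$ for $t\in T$ and subformulas $\chi$. Put $\beta_t=r_0\vee\dots\vee r_t$ for $t<h$, and $\beta_h=\top$. Define
\[(\Box\chi)^t=\Box(\beta_t\to q_{\chi,t}),\qquad(\Diamond\chi)^t=\bigvee_{u\ge t}\Diamond(\beta_u\wedge q_{\chi,u}).\]
For a literal let $\chi^t=\chi$. In the other cases, obtain $\chi^t$ by replacing each immediate subformula $\chi'$ by $q_{\chi',t}$. With $i$ fresh and $j$ ranging over $i$ and the nominals of $\psi$, consider
\[@_iq_{\psi,0}\wedge\bigwedge_j@_j\Big(\beta_0\wedge\bigwedge_{d\le\mathrm{md}(\psi)}\Box^d\bigwedge_{\chi,t}(q_{\chi,t}\to\chi^t)\Big).\]
A timed model of $\psi$ satisfies this formula if $r_t$ means birth at $t$ and $q_{\chi,t}$ means truth of $\chi$ at $t$. Conversely, in a model of the formula let $b(v)$ be the least $t$ with $\beta_t$ true at $v$. By induction on $\chi$, using Lemma~\ref{local}(1) for diamonds, $q_{\chi,t}$ implies truth of $\chi$ at time $t$ at every world within $\mathrm{md}(\psi)-\mathrm{md}(\chi)$ steps of some $j^\M$. So $\psi$ is timed satisfiable.

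For hardness we adapt Ladner's reduction~\cite{Ladner}. Given a quantified Boolean formula $Q_1p_1\dots Q_np_n\,\alpha$ with $\alpha$ in negation normal form, let
\begin{align*}
\gamma_l&=@_s\Box^{l-1}\Diamond\gamma_{l+1}&&\text{if }Q_l=\exists,\\
\gamma_l&=@_s\Box^{l-1}\Diamond\big(p_l\wedge @_s\Box^{l-1}\Diamond(\neg p_l\wedge\gamma_{l+1})\big)&&\text{if }Q_l=\forall,\\
\gamma_{n+1}&=@_s\Big(\Box^n\alpha\wedge\bigwedge_{1\le l\le d<n}\Box^d\big((p_l\wedge\Box p_l)\vee(\neg p_l\wedge\Box\neg p_l)\big)\Big).
\end{align*}
If the formula is true, the tree of a winning strategy for $\exists$ satisfies $\gamma_1$ when all its nodes are born together.

Conversely, suppose $\gamma_l$ holds at a time when a finite non-empty set of paths of length $l-1$ from $s$ is present. The first diamond extends each path. At the latest of the resulting times all extensions are present, and the $@_s$-sentence following the diamond is true. If $Q_l=\forall$, repeat this with the second diamond and the same paths. Starting from $\gamma_1$, we obtain a tree of paths that branches on each universal variable and is entirely present when $\gamma_{n+1}$ holds. That sentence preserves the chosen values along the paths and verifies $\alpha$ at their ends. Hence the quantified formula is true.\qed
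\end{proof}

\section{From Regulations to Clocks}\label{ack}
We now show that Corollary~\ref{upper} is optimal. A box can say that a certain world is not yet present. Such deadlines force the instances of another box to be evaluated one after the other, each seeing the worlds that its predecessor introduced. That box then acts as a loop, and nested loops compute the functions $F_j$, as in~\cite{MR}.

We use a standard form of tiling, cf.~\cite{BGG}. A \emph{tile system} consists of a finite set of tiles, relations $H,V$ on it, and a tile $\tau_0$. A tiling of a subset of $\N^2$ puts $\tau_0$ at $(0,0)$, an $H$-pair at $(m,r),(m+1,r)$ and a $V$-pair at $(m,r),(m,r+1)$, whenever these points are in the subset. Let $\Delta_h=\{(m,r):m+r\le h\}$.

\begin{lemma}\label{tiles}
Let $\mathcal L$ be in Ackermann. From a word $y$ one can compute primitive recursively a number $n$ and a tile system such that $\N^2$ can be tiled if $y\notin\mathcal L$, and $\Delta_{F_\omega(n)}$ cannot be tiled if $y\in\mathcal L$.
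\end{lemma}
\begin{proof}
Compute $n\ge1$ and a deterministic one-tape machine which, on the blank tape, halts within $F_\omega(n-1)$ steps if $y\in\mathcal L$ and runs forever otherwise. Cell $0$ holds a marker $\#$ and is never visited. The head starts in cell $1$ in a non-halting state. Counting the state as part of the scanned cell, the next content of a cell is a function $f(\alpha,\beta,\gamma)$ of its content $\beta$ and those of its neighbours.

The tiles are the tuples $(\alpha,\beta,\gamma,e)$ with $e\in\{0,1\}$ that contain no halting state. The $H$-successors of such a tile are the tiles $(\beta,\gamma,\delta,e)$, with $\delta$ blank if $e=1$. Its $V$-successors are the tiles $(\alpha',f(\alpha,\beta,\gamma),\gamma',0)$, with $\alpha'=\#$ if $\alpha=\#$. The intended tuple at $(m,r)$ lists cells $m,m+1,m+2$ after $r$ steps and has $e=1$ iff $r=0$. Let $\tau_0$ be the one at $(0,0)$.

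If the machine runs forever, the intended tuples tile $\N^2$. Conversely, by induction on $r$, every tiling of $\Delta_h$ has the intended tuple at $(m,r)$ for $m+r<h$. A halt after $r$ steps thus excludes tilings for $h>2r$, and $F_\omega(n)>2F_\omega(n-1)$.\qed
\end{proof}

In both constructions below, $\N^{\le k}$ is the set of sequences of length at most $k$, and $\varepsilon$ is the empty sequence. We order it lexicographically, with a sequence preceding its extensions.

\subsection{A clock with one state variable}
\begin{theorem}\label{binder}
Robustness for $\mathcal H(@,\dn)$ is Ackermann-complete, even for sentences with one nominal and one state variable.
\end{theorem}

Fix $n$ and a tile system as in Lemma~\ref{tiles}, and let $k=n+2$. We use the tiles as propositional variables, together with $\nu$ (numeral), $z$ (zero) and $c_0,\dots,c_k$ (loop levels). The nominal $s$ acts as a spy point~\cite{BS}. Write $[q]\psi$ for $\Box(\neg q\vee\psi)$, $\dia q\psi$ for $\Diamond(q\wedge\psi)$, $\All\psi$ for $@_s[\nu]\psi$, and $\mathsf{Seen}$ for $\dn x.R(s,x)$. All unary operators, including $\dn x$, take the smallest scope. For $j<k$ let
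\begin{align*}
\mathsf{Hor}&=\textstyle\bigwedge_{(\tau,\tau')\notin H}\big([\tau]\Box\neg x\vee[\nu][\tau']\Box\neg x\big),\\
\mathsf{Ver}&=\textstyle\bigwedge_{(\tau,\tau')\notin V}\big([\tau][\nu]\Box\neg x\vee[\tau']\Box\neg x\big),\\
\mathsf{Check}&=\All\dn x.\All(\mathsf{Hor}\wedge\mathsf{Ver})\wedge @_s[z]\textstyle\bigwedge_{\tau\ne\tau_0}[\tau]\Box\neg z,\\
A_k&=\All\dn x.\All\Diamond\big(\Diamond x\wedge(\textstyle\bigvee_\tau\tau)\wedge\mathsf{Check}\big),\\
A_j&=\All\dn x.[c_j]\Diamond x\ \wedge\ \dn x.[c_{j+1}](\Diamond x\wedge A_{j+1})\\
&\qquad\wedge\ \dn x.[\nu][\nu][c_j][c_{j+1}]\Box\neg x,\\
L_0&=\dn x.\All\dia\nu(\mathsf{Seen}\wedge @_xA_0),\\
L_{j+1}&=\dn x.\All\dia{c_j}(\Diamond x\wedge L_j),\\
\Phi&=@_s\big(c_k\wedge\dia\nu(z\wedge\dia\nu(\mathsf{Seen}\wedge @_sL_k))\big).
\end{align*}
The sentence $L_j$ is the loop of level $j$, and the last conjunct of $A_j$ is its deadline. A \emph{chain of length $h$ at $t$} is a path $u_0\R\dots\R u_h$ of successors of $s$ that satisfy $\nu$ and are present at $t$, with $z$ true at $u_0$. Its worlds need not be distinct.

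\begin{lemma}\label{clock}
Let $w$ satisfy $c_j$ and be present at $t$, let $w,t\Vdash L_j$, and let there be a chain of length $h$ at $t$. Then there is $t'\ge t$ with $w,t'\Vdash A_j$ and a chain of length $F_j(h)$ at $t'$.
\end{lemma}
\begin{proof}
For $j=0$, the diamond of $L_0$ at $u_h$ extends the chain by one world, and $A_0$ holds at $w$ at the resulting time.

Assume the lemma for $j$, and consider $j+1$. For each $l\le h$ there is a $c_j$-world $d_l$ with $u_l\R d_l\R w$ and $d_l,t_l\Vdash L_j$, where $t_l=\max(t,b(d_l))$. Suppose there is a chain of length $F_j^l(h)$ at $t_l$, as is the case for $l=0$. The lemma for $j$ gives $t'_l\ge t_l$ with $d_l,t'_l\Vdash A_j$ and a chain of length $F_j^{l+1}(h)$ at $t'_l$. The first two conjuncts of $A_j$ yield $d_l\R u_l$ and $w\R d_l$. For $l<h$ we therefore have a cycle
\[d_l\R u_l\R u_{l+1}\R d_{l+1}\R w\R d_l.\]
By the last conjunct, one of its worlds is not present at $t'_l$. This can only be $d_{l+1}$. Hence $t_{l+1}>t'_l$, and the longer chain is present at $t_{l+1}$.

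Finally, take $t'=t'_h$. The chain has length $F_j^{h+1}(h)=F_{j+1}(h)$, and the second conjunct of $A_j$ at $d_h$ gives $w,t'\Vdash A_{j+1}$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{binder}]
We show that $\Phi$ is timed satisfiable iff $y\notin\mathcal L$. Then $\neg\Phi$ is robust iff $y\in\mathcal L$, and Corollary~\ref{upper} gives the upper bound.

Let $\Phi$ be timed satisfiable. It provides a chain of length $1$ at a time when $L_k$ holds at $s$. By Lemma~\ref{clock}, $A_k$ holds at a time with a chain $u_0,\dots,u_h$, where
\[h=F_k(1)=F_{n+1}(F_{n+1}(1))\ge F_\omega(n).\]
For $m,r\le h$, the diamond of $A_k$ gives a world $e_{mr}$ with $u_m\R e_{mr}\R u_r$ that satisfies some tile $\tau_{mr}$. At the latest of the resulting times all $e_{mr}$ are present and $\mathsf{Check}$ holds. Evaluating $\mathsf{Hor}$ at $u_m$ with $x=u_r$ shows $(\tau_{mr},\tau_{m+1,r})\in H$ for $m<h$. Evaluating $\mathsf{Ver}$ at $u_m$ with $x=u_{r+1}$ shows $(\tau_{mr},\tau_{m,r+1})\in V$ for $r<h$. The last conjunct gives $\tau_{00}=\tau_0$. So $\Delta_h$ can be tiled, and $y\notin\mathcal L$.

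Conversely, take a tiling of $\N^2$. The worlds are numerals $u_m$, cells $e_{mr}$, and the sequences $\sigma\in\N^{\le k}$, with $s$ denoting $\varepsilon$. Exactly the numerals satisfy $\nu$, and only $u_0$ satisfies $z$. A tile is true exactly at the cells that carry it, and $c_j$ exactly at the sequences of length $k-j$. The edges are
\[\varepsilon\to u_m\to u_{m+1},\qquad u_m\to e_{mr}\to u_r,\qquad\sigma\leftrightarrow\sigma m\leftrightarrow u_m\quad(|\sigma|<k).\]
Let $T=\N^{\le k}$. The world $\sigma$ is born at time $\sigma$, and all other worlds at $\varepsilon$.

The tiling conditions make $\mathsf{Check}$ and $A_k$ true at all times. Next, $\sigma,t\Vdash A_j$ whenever $|\sigma|=k-j$ and $\sigma$ is a prefix of $t$. We show this by downward induction on $j$. Let $\sigma=\pi m$. The first two conjuncts hold by the symmetric edges and the claim for $\pi$. A cycle violating the third must pass through $\pi(m+1)$, which is born after $t$.

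It follows by upward induction that $\sigma,\sigma\Vdash L_j$ for $|\sigma|=k-j$. At $u_m$ we choose the witness $u_{m+1}$ if $j=0$, and $\sigma m$ otherwise. Hence $\Phi$ holds at time $\varepsilon$.\qed
\end{proof}

\subsection{A clock with two first-order variables}
Consider first-order logic with equality and constants, but without function symbols. The constants take the place of the nominals. Game states are $\PP:\phi$ and $\OO:\phi$, with the rules above for atoms and connectives. The states $\PP:\exists x\phi$ and $\OO:\forall x\phi$ are labelled I, and the other two quantifier states Y. Their children arise by dropping the quantifier and substituting any constant for $x$. In a timed structure, $\forall$ ranges over the present elements, and $\exists$ picks any element $v$ and moves to time $\max(t,b(v))$.

Lemma~\ref{local} holds with quantifier states in place of modal states. We declare one constant known from the start, and require some element to be present at the time of evaluation. The proofs of Theorem~\ref{main}, Lemma~\ref{exh} and Corollary~\ref{upper} then apply unchanged.

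\begin{theorem}\label{fo}
Robustness for first-order logic without function symbols is Ackermann-complete, even for sentences with two variables and without equality or constants.
\end{theorem}

Two variables cannot express the cycle in the deadline above. We therefore give each loop its own copy of the numerals, and use time to make the copies fit together. Order is used to a similar end in Otto's grid encodings~\cite{Otto}.

Fix $n$ and a tile system as in Lemma~\ref{tiles}, and now let $k=2n+4$. The unary symbols are $z$ and the tiles. The binary symbols are $C$ (child), $S$ (next sibling), $K_1,\dots,K_{k-1}$ (copy), $M_0,M_1,M_2$ (markers) and $C_1,C_2,S_1,S_2$. For a binary symbol or its converse $r$, write $[r]\psi$ for $\forall y(\neg r(x,y)\vee\psi(y))$ and $\dia r\psi$ for $\exists y(r(x,y)\wedge\psi(y))$. We denote converses by $r^-$. A word of such symbols denotes their composition, and $[r_1\dots r_l]$ means $[r_1]\dots[r_l]$. As usual, two variables suffice for all these formulas.

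We need the following inclusions, for $1\le j<k$:
\begin{equation}\label{incl}
CS\subseteq C,\qquad S^-C^jK_j\subseteq C,\qquad K_j^-SK_j\subseteq S.
\end{equation}
Let $U$ be the conjunction of the universal closures of the following formulas. In the first two, $\pi\subseteq X$ ranges over~(\ref{incl}) and $e\in\{1,2\}$.
\begin{description}
\item[(U1)] $X(x,y)\vee X_1(y,x)\vee X_2(y,x)$.
\item[(U2)] $\dia{M_e}[M_e^-\,\pi\,X_e\,M_e]\bot$.
\item[(U3)] $\neg z\vee[K_j]z$ for $1\le j<k$, and $\neg\tau\vee\neg\tau'$ for distinct tiles.
\item[(U4)] $\neg\tau\vee\big(([K_1]\bigvee_{(\tau,\tau')\in V}\tau')\wedge([K_1S]\bigvee_{(\tau,\tau')\in H}\tau')\big)$ for each tile $\tau$.
\end{description}

\begin{lemma}\label{closure}
If $U$ holds at $t$, then (\ref{incl}), (U3) and (U4) hold in the substructure present at $t$.
\end{lemma}
\begin{proof}
This is clear for the universal formulas (U3) and (U4). Suppose a present $\pi$-path leads from $u$ to $v$, but $X(u,v)$ fails. By (U1), $X_e(v,u)$ holds for some $e$. Let $m$ be the witness of (U2) at $u$. At time $\max(t,b(m))$ the whole path $m,u,\dots,v,u,m$ is present, contradicting the box in (U2).\qed
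\end{proof}

The clock is given by the following formulas, where $1\le j<k$, except that $B_j$ is also defined for $j=k$. We put $\theta_1=\tau_0$ and $\theta_j=\top$ for $j>1$.
\begin{gather*}
A_k=U,\qquad A_j=U\wedge[SM_0]\bot\wedge[C^-]A_{j+1},\\
L_1=A_1,\qquad L_{j+1}=[C]\dia{M_0}[M_0^-]E_j,\qquad B_j=\dia S(U\wedge[C^-]L_j),\\
E_j=\big(\neg z\vee\dia C(z\wedge\theta_j\wedge B_j)\big)\wedge[S^-C^j]\dia{K_j}B_j,\\
\Psi=\exists x\,\dia C(z\wedge B_k).
\end{gather*}
A \emph{row of length $h$ under $w$} is an $S$-path $v_0,\dots,v_h$ of $C$-successors of $w$, with $z$ true at $v_0$. The formula $E_j$ gives a first child a row of length $1$. It gives each further child a copy, extended by one element, of the last row produced under its preceding sibling. Let $G_1(r)=r+1$ and $G_{j+1}(r)=G_j^{r+2}(0)$.

\begin{lemma}\label{clock2}
Suppose $w,t\Vdash L_j$, and $w$ and a row of length $r+1$ under it are present at $t$. Then there is $t'\ge t$ such that $w,t'\Vdash A_j$ and, in the substructure present at $t'$, there is a row of length $G_j(r)$ under some $C^{j-1}$-successor of $w$. If $j\ge2$, then $\Delta_{G_j(r)-1}$ can be tiled.
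\end{lemma}
\begin{proof}
For $j=1$ take $t'=t$. Assume the lemma for $j$, and consider $j+1$ with the row $d_0,\dots,d_{r+1}$. Each $d_l$ has an $M_0$-successor $m_l$ such that $d_l,t_l\Vdash E_j$ for $t_l=\max(t,b(m_l))$. By induction on $l$ we find $t'_l\ge t_l$ at which $A_j$ holds at $d_l$ and a row of length $G_j^{l+1}(0)$ under a $C^{j-1}$-successor of $d_l$ is present, together with the connecting path.

For $l=0$, the first conjunct of $E_j$ gives $v_0,v_1$ with $C(d_0,v_0)$, $z(v_0)$, $\theta_j(v_0)$ and $S(v_0,v_1)$. At the resulting time $U\wedge[C^-]L_j$ holds at $v_1$. By Lemma~\ref{closure} we have $C(d_0,v_1)$. So $d_0$ has a row of length $1$ and satisfies $L_j$, and we apply the lemma for $j$.

Suppose $t'_l$ has been found, with the row $v_0,\dots,v_q$, and $l\le r$. The conjunct $[SM_0]\bot$ of $A_j$ shows that $m_{l+1}$ is not present at $t'_l$. Hence $t_{l+1}>t'_l$, and at $t_{l+1}$ every $v_a$ is reached from $d_{l+1}$ by a present $S^-C^j$-path. The second conjunct of $E_j$ gives $v'_a,v''_a$ with $K_j(v_a,v'_a)$ and $S(v'_a,v''_a)$, such that $U\wedge[C^-]L_j$ holds at $v''_a$ at the resulting time.

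Go to the latest of these $q+1$ times. By Lemma~\ref{closure}, all $v'_a$ and $v''_a$ are $C$-successors of $d_{l+1}$, and $v'_0,\dots,v'_q,v''_q$ is a row of length $q+1$. Moreover $L_j$ holds at $d_{l+1}$ at this time. The lemma for $j$ now gives $t'_{l+1}$ and a row of length $G_j(q)$.

Take $t'=t'_{r+1}$. The last row has length $G_{j+1}(r)$, and $A_j$ at $d_{r+1}$ yields $A_{j+1}$ at $w$.

If $j\ge2$, the last application of the lemma for $j$ provides the tiling. If $j=1$, let $v_{lm}$ be entry $m$ of the row constructed under $d_l$. Then $v_{00}$ carries $\tau_0$, and $K_1(v_{lm},v_{l+1,m})$ holds for $m\le l\le r$. All these elements are present at $t'$, where $U$ holds. By (U3) and (U4), each $v_{lm}$ with $m\le l$ carries exactly one tile, and placing it at $(m,l-m)$ tiles $\Delta_{r+1}=\Delta_{G_2(r)-1}$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{fo}]
It remains to show that $\Psi$ is timed satisfiable iff the input word is not in $\mathcal L$.

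The functions $G_j$ are increasing and satisfy $G_j(r)\ge r+j$. If $G_j\ge F_a$, then
\[G_{j+2}(r)\ge G_{j+1}(2r)\ge G_j^{r+1}(r)\ge F_{a+1}(r).\]
Hence $G_{2a+1}\ge F_a$, and $G_k(0)=G_{2n+3}(G_{2n+3}(0))\ge F_{n+1}(2n+3)>F_\omega(n)$. A timed model of $\Psi$ has an element that satisfies $L_k$ while a row of length $1$ under it is present, as in the case $l=0$ above. By Lemma~\ref{clock2}, $\Delta_{F_\omega(n)}$ can be tiled.

Conversely, take a tiling of $\N^2$. Let $Z$ consist of the sequences $\sigma\in\N^{\le k}$ and one marker $\hat\sigma$ for each of them. Fix a linear order $\prec$ on $Z$. The domain is $Z\cup(Z\times\{1,2\})$, with the relations
\begin{gather*}
C(\sigma,\sigma m),\qquad S(\sigma m,\sigma(m+1)),\qquad M_0(\sigma,\hat\sigma),\qquad M_e(u,(u,e)),\\
K_j(\sigma\,l\,\eta\,m,\ \sigma\,(l+1)\,m)\quad\text{for }|\sigma|=k-j-1\text{ and }|\eta|=j-1.
\end{gather*}
The predicate $z$ holds of the sequences ending in $0$. For $|\sigma|=k-2$ and $m\le l$, the element $\sigma lm$ carries the tile of $(m,l-m)$. No other element carries a tile. Then (\ref{incl}), (U3) and (U4) hold.

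For $X\in\{C,S\}$, each $v\in Z$ has at most one $X$-predecessor $v^*$. For $u\in Z$, let $X_1(v,u)$ hold iff $v^*$ does not exist or $v^*\prec u$. Let $X_2(v,u)$ hold iff $v^*$ exists and $u\prec v^*$. This gives (U1) on $Z$.

The order of time begins with $\N^{\le k}$. All sequences are born at $\varepsilon$, and $\hat\sigma$ is born at $\sigma$. After all these times, the markers $(u,1)$ are born in increasing $\prec$-order, and then the markers $(u,2)$ in decreasing $\prec$-order.

At a time in $\N^{\le k}$ only elements of $Z$ are present. For (U2) at $u\in Z$, choose the witness $(u,e)$. A path $M_e^-\pi X_eM_e$ returns to $u$ and reaches some $v$ with $v^*=u$. It ends at $(u',e)$, where $u\prec u'$ if $e=1$ and $u'\prec u$ if $e=2$. This marker is born after $(u,e)$, so the box is true. Thus $U$ holds at all times in $\N^{\le k}$.

As before, downward induction shows $\sigma,t\Vdash A_j$ whenever $|\sigma|=k-j$ and $\sigma$ is a prefix of $t$, because the marker of the next sibling is born after $t$. Now let $|\sigma|=k-j$. By upward induction, $L_j$ holds at $\sigma$ at time $\sigma$, and so does $E_j$ if $j<k$. Indeed, the witnesses for $\dia C$, $\dia{K_j}$ and $\dia S$ in $E_j$ are children of $\sigma$, which leave the time unchanged, and $[C^-]$ leads from them back to $\sigma$. In $L_{j+1}$, the marker of a child moves the time to that child. Hence $\Psi$ holds at time $\varepsilon$.\qed
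\end{proof}

\section{Conclusion and Future Work}
Quantifying universally over regulations turns the disjunctive game into a game for timed models. One regulation is worst for all formulas, and one strategy wins against all regulations whenever that is possible. The resulting decision problem stays in PSPACE for basic hybrid logic and becomes Ackermann-complete with a single state variable.

Our results concern the class of all frames. The proof of Lemma~\ref{few} unravels the model, so it does not apply to classes such as linear frames, and it would be interesting to know whether the binder-free language can build a clock there. We also leave open the exact complexity at a fixed quantifier depth, and the case of first-order logic with function symbols, where the lists of the exhaustive strategy are no longer finite.

\end{document}
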